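\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{\bf Path Planning among Convex Obstacles\\ Using a Dimension-Free Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The grid planner of Zhai, Egerstedt and Zhou finds a path in $\R^n$ when a path of clearance $L$ exists and the step satisfies $l<2L/\sqrt n$. We determine how far this condition can be relaxed when the domain is a box, the obstacles are $M$ convex sets, and the target may be linked to any vertex of its grid cell. A step of $(1-o(1))L\sqrt{2/\ln M}$ then suffices in every dimension and for paths of any length. The constant $\sqrt2$ is optimal in high dimension. More precisely, for $\rho=L/l\ge1$ and $n>4\rho^2+1$, the least number of convex obstacles that defeats the planner is $\exp(nI(2\rho/\sqrt n))$ up to a factor polynomial in $\rho$, where $I$ is the rate function of a fair coin. We also consider dimension reduction. If $d$ coordinates may leave the grid simultaneously and $n>6d\rho^4$, the critical number of obstacles is $de^{2\rho^2}$, again up to a factor polynomial in $\rho$. Finally, when $M$ is fixed and the clear path stays within a fixed multiple of $L$ from the start, the larger step reduces the worst-case graph size from exponential in $n$ to $\exp(O(\sqrt n\ln n))$.
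\end{abstract}

\section{Introduction}
This paper studies how coarse a search grid can be before a planner starts to miss paths. Its starting point is the method of Zhai, Egerstedt and Zhou \cite{zez} for unknown environments. Their method grows a tree along the coordinate directions with step $l$, always expanding the vertex closest to the target, and replans when new obstacles are detected. They prove that the tree reaches the target if there is an obstacle-free tube of radius $L$ and
\begin{equation}\label{old}
l<2L/\sqrt n ,
\end{equation}
where $n$ is the dimension. The method is intended for large $n$, where \eqref{old} is expensive: it puts a factor $n^{n/2}$ into the density of the grid. To lower the cost near local traps, they also propose searching in low dimensional subsets and releasing one degree of freedom at a time. Their guarantee for this strategy assumes that the subset already contains a free tube. Two questions follow. How large can $l$ be, and how many degrees of freedom must be released?

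Potential-guided grid search goes back to Barraquand and Latombe \cite{bl}. The quantitative guarantees for deterministic planners that we know of come from covering space by balls. Tsao, Solovey and Pavone \cite{tsp} obtain the same spacing $2L/\sqrt n$ for grids. They also show that, for arbitrary obstacles and small $L$, every complete sample set in the unit cube has at least $(c\sqrt n/L)^n$ points. Staggered grids \cite{dsph} and the lattice $A_n^*$ \cite{ps} improve the constant in the base, but keep the factor $\sqrt n$.

In integer programming it is known that a polyhedron with few facets needs a much smaller inscribed ball to contain a lattice point. For $M$ facets, randomized rounding \cite{rt} shows that radius $O(\sqrt{\ln M})$ is enough. Chandrasekaran and Vempala \cite{cv} prove that the threshold for random polytopes has order $\sqrt{\ln(M/n)}$ when $1000n\le M\le 2^{O(\sqrt n)}$. Partial coloring \cite{spencer,lm} and sub-isotropic rounding \cite{bansal} make many coordinates integral while controlling linear constraints. All of these results produce a single point. A planner needs a connected chain of points along a path of unbounded length, in a free space that is not convex. Connectivity is a real issue even within one polyhedron, as the work of Abbe, Li and Sly \cite{als} on random constraints shows.

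In this paper we answer both questions when the constrained set is a union of $M$ convex sets in a box and $\rho=L/l\ge1$. The graph generation of \cite{zez} is changed only in the test for linking the target. The results are as follows.
\begin{enumerate}
\item The planner is complete in every dimension if
\begin{equation}\label{new}
l\le L\sqrt{\frac{2}{\ln M+\ln\ln(eM)+7}} .
\end{equation}
For $n=M=100$, the grid density falls by a factor of more than $10^{28}$ compared with \eqref{old}.
\item For every $n>4\rho^2+1$, we find the least number of convex obstacles that defeats the planner, up to a factor polynomial in $\rho$. In particular, the constant $2$ in \eqref{new} is optimal, and \eqref{old} is asymptotically sharp only when there are at least $2^{n-o(n)}$ obstacles.
\item In every dimension it suffices to let $O(\rho^2(1+Me^{-2\rho^2}))$ coordinates leave the grid at a time. In high dimension this is optimal up to a factor polynomial in $\rho$.
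\item Fix $M$ and $D/L\ge20$, and suppose that a clear path stays within distance $D$ of the start. With equality in \eqref{new}, the worst-case graph has $\exp(\Theta(\sqrt n\ln n))$ vertices. Under \eqref{old}, one convex obstacle can force $3^{n-1}$ vertices.
\end{enumerate}

Several tools are borrowed. Lattice-free polyhedra cut out by random half-spaces around the center of a cube appear in \cite{cv}. Our biased rounding extends an inequality of Kearns and Saul \cite{ks}. Concave corrections to a potential, and the comparison of a matrix with its diagonal, come from algorithmic discrepancy theory \cite{bansal,lrr}. Deducing connectivity from the index of a Hessian is the idea behind the proof of the Lefschetz theorem by Andreotti and Frankel \cite{af}. What we add are two ways of rounding an entire path, both with the optimal exponent and with no dependence on its length.

Section \ref{algorithm} describes the planner and states the main theorems. Section \ref{examples} constructs the examples, and Section \ref{reduction} treats dimension reduction. Section \ref{rounding} relates completeness to randomized rounding. The remaining proofs are in Section \ref{analysis}.

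\section{Algorithm}\label{algorithm}
Let $n\ge2$ and let $\Omega\subset\R^n$ be a closed box with sides parallel to the axes. The constrained set is
\[
\mathcal O=K_1\cup\dots\cup K_M ,
\]
where the $K_j\subset\R^n$ are nonempty convex sets. They may overlap and need not be polyhedra. A set is \emph{feasible} if it lies in $\Omega\setminus\mathcal O$. A path $\gamma$ from the start $x_s$ to the target $x_t$ is \emph{$L$-clear} if all its points have distance at least $L$ from $\mathcal O$ and from $\R^n\setminus\Omega$. Norms are Euclidean unless marked otherwise, and $c,C$ denote positive absolute constants.

\subsection{Graph generating}
The grid has vertex set $x_s+l\Z^n$, and its edges are the segments of length $l$ between vertices. We write $\rho=L/l$. The planner, which is Algorithm 2 of \cite{zez}, begins by generating $x_s$. It then repeatedly \emph{expands} a generated, unexpanded vertex of least potential $p(x)=\|x-x_t\|$, breaking ties arbitrarily. To expand a vertex is to generate each new neighbor joined to it by a feasible edge.

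The search succeeds as soon as it generates a vertex $y$ such that
\begin{equation}\label{link}
\|y-x_t\|_\infty\le l\quad\text{and the segment }[y,x_t]\text{ is feasible.}
\end{equation}
It fails if it runs out of vertices first. In \cite{zez} the distance test is $\|y-x_t\|\le L$. Some change is unavoidable, because for $l>2L/\sqrt n$ no vertex need lie that close to $x_t$.

A \emph{route} is a chain of feasible grid edges from $x_s$ to a vertex satisfying \eqref{link}. The search succeeds exactly when a route exists.

\subsection{Environment updating}
The existence of a route also settles the problem in an unknown environment, provided the detection radius exceeds $l$. Let the robot plan with the known part of $\mathcal O$. If the next edge is blocked, it replans from the current vertex. If the final segment proves to be blocked, it returns to the start of that segment and replans there.

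The robot then stays in the component of $x_s$ in the true feasible grid, so every search succeeds. Each replanning excludes at least one of finitely many edges and final segments, so the robot eventually arrives. We may therefore assume from now on that $\mathcal O$ is known.

\subsection{Convergence and complexity}
\begin{theorem}\label{thm1}
Suppose that $\rho\ge1$ and
\begin{equation}\label{cond}
M\le \frac{e^{2\rho^2}}{250\rho^2}.
\end{equation}
If there is an $L$-clear path, then there is a route. In particular, this holds under \eqref{new}.
\end{theorem}

Let $M_1(n,\rho)$ be the least number of convex obstacles in an $n$-dimensional problem that has an $L$-clear path but no route. The guarantee of \cite{zez} corresponds to $M_1(n,\rho)=\infty$ for $n<4\rho^2$. For $0\le u\le1$ and $k>4\rho^2$, put
\[
I(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u),\qquad H(k,\rho)=k\,I\!\left(\frac{2\rho}{\sqrt k}\right).
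\]

\begin{theorem}\label{thm2}
For all $\rho\ge1$ and $n>4\rho^2+1$,
\[
c\rho^{-4}\,e^{H(n,\rho)}\le M_1(n,\rho)\le C\rho^{24}\,e^{H(n,\rho)} .
\]
\end{theorem}

Thus, for fixed $\kappa>1$, defeating the step $\kappa\cdot 2L/\sqrt n$ takes $\exp(nI(1/\kappa)+O(\ln n))$ convex obstacles. The base $e^{I(1/\kappa)}$ is about $1.14$ for $\kappa=2$ and tends to $2$ as $\kappa\to1$.

\begin{theorem}\label{thm3}
Let $\rho\ge1$ and $\Delta=D/l$. Consider problems with an $L$-clear path that stays within distance $D$ of $x_s$.
\begin{enumerate}
\item[(a)] If \eqref{cond} holds and $1\le\Delta\le\sqrt n$, the search generates at most $(2n+1)^{49\Delta\sqrt n}$ grid vertices.
\item[(b)] If $D\ge20L$, there is such a problem with one convex obstacle on which the search generates at least $n^{\Delta\sqrt n/40}$ vertices when $\Delta\le n^{1/4}$, and at least $3^{n-1}$ vertices when $l\le 2L/\sqrt n$.
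\end{enumerate}
\end{theorem}

In all proofs we rescale and translate so that $l=1$, $L=\rho$ and the grid is $\Z^n$. We use two facts about $I$. The series $I(u)=\sum_{j\ge1}u^{2j}/(2j(2j-1))$, together with $I(1)=\ln2$, gives
\begin{equation}\label{H}
2\rho^2\le H(k,\rho)\le2\rho^2+\frac{16\rho^4}{5k}.
\end{equation}
Since $I$ is increasing and convex, for $k\ge2$ and $0\le u\le v\le\min(1,u+2/k)$ we have
\begin{equation}\label{cont}
k\big(I(v)-I(u)\big)\le k\big(I(1)-I(1-2/k)\big)\le\ln(ek).
\end{equation}

\section{Examples}\label{examples}
\subsection{A wall with a hole}
The first example is a wall whose only opening has clearance $\rho$ and misses the grid.

\begin{lemma}\label{hole}
Let $\rho\ge1$ and let $k>4\rho^2$ be an integer. There are $N\le4k^5e^{H(k,\rho)}$ unit vectors $a_1,\dots,a_N\in\R^k$ such that every $z\in(\Z+\frac12)^k$ satisfies $\langle a_j,z\rangle>\rho$ for some $j$.
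\end{lemma}
\begin{proof}
The $2k$ vectors $\pm e_i$ handle all $z$ with $\|z\|_\infty>\rho$. Since $k\ge5$, at most $(2\rho+1)^k\le k^k$ points remain. Fix one of them, and let $\epsilon$ be uniform in $\{-1,1\}^k$. We bound from below the probability that $\langle\epsilon,z\rangle>\rho\sqrt k$. By symmetry we may assume that all $z_i\ge\frac12$.

Put $u=2\rho/\sqrt k<1$, and let $j$ be the least integer with $v:=2j/k-1>u$. If $\epsilon$ has exactly $j$ positive entries, the average of $\langle\epsilon',z\rangle$ over its $k$ cyclic shifts $\epsilon'$ is
\[
v\sum_iz_i\ge vk/2>\rho\sqrt k .
\]
So at least a fraction $1/k$ of these sign vectors succeed. By the standard bound $\binom kj2^{-k}\ge e^{-kI(v)}/(k+1)$ and \eqref{cont}, the probability of success is at least
\[
q=\frac{e^{-H(k,\rho)}}{ek^2(k+1)} .
\]
Take $\lceil k^2/q\rceil$ independent copies of $\epsilon/\sqrt k$. They miss some remaining point with probability at most $k^ke^{-k^2}<1$. Finally, $2k+\lceil k^2/q\rceil\le4k^5e^{H(k,\rho)}$.
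\end{proof}

Let $S_d$ be the set of points with at most $d$ coordinates off the grid. In particular, $S_1$ is the union of the grid edges.

\begin{proposition}\label{wall}
Let $\rho\ge1$, and let $d\ge1$ and $k>4\rho^2$ be integers with $n>dk$. There is a problem with at most $4dk^5e^{H(k,\rho)}$ convex obstacles and an $L$-clear path, in which no feasible path in $S_d$ joins $x_s$ to a point satisfying \eqref{link}.
\end{proposition}
\begin{proof}
Choose $d$ disjoint blocks $x^{(1)},\dots,x^{(d)}$, each of $k$ coordinates, among the first $n-1$ coordinates. Let $o=(\frac12,\dots,\frac12)\in\R^k$. With the vectors of Lemma \ref{hole}, define
\[
K_{ij}=\big\{x:\ |x_n-\tfrac12|<\tfrac14,\ \langle a_j,x^{(i)}-o\rangle>\rho\big\},\qquad i\le d,\ j\le N .
\]
Take $x_s=-Te_n$ and $x_t=Te_n$ with $T=\lceil\rho\rceil+1$, and take $\Omega$ large. The following path is $\rho$-clear: move all blocks to $o$, raise $x_n$ from $-T$ to $T$, and move the blocks back.

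A point satisfying \eqref{link} has last coordinate at least $1$, so any path from $x_s$ to it crosses the plane $x_n=\frac12$. If the crossing point lies in $S_d$, at most $d-1$ of its other coordinates are fractional. Some block is therefore integral, and the point lies in some $K_{ij}$.
\end{proof}

\subsection{A single obstacle}
The second example forces a detour in a diagonal direction.

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Here $\Delta\ge20\rho$. Take $\Omega$ large, $x_s=0$, $x_t=4\rho e_n$, and
\[
a=\frac{(1,\dots,1,0)}{\sqrt{n-1}},\qquad K=\{x:\ \rho<x_n<3\rho,\ \langle a,x\rangle<\Delta/2\}.
\]
The polygonal path through $0$, $(\Delta/2+\rho)a$, $(\Delta/2+\rho)a+x_t$ and $x_t$ is $\rho$-clear and stays within distance $\Delta$ of $0$.

Put $B=\max(\Delta^2/4,\ \Delta\sqrt{n-1}/2)$. Let $W$ consist of the vectors in $\{-1,0,1\}^{n-1}\times\{0\}$ with at most $B/4$ nonzero entries. This set contains $0$ and is connected by feasible edges. On $W$ we have $p^2\le B/4+16\rho^2<B$.

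We claim that all of $W$ is generated. This is clear if the search fails. If it succeeds, its tree reaches a vertex $y$ with $y_n\ge4\rho-1\ge3\rho$. So it has expanded a vertex $w$ with $\rho<w_n<3\rho$, and feasibility gives $\langle a,w\rangle\ge\Delta/2$. Let $w'$ consist of the first $n-1$ coordinates of $w$. Then $\|w'\|\ge\Delta/2$, and since $w'$ is integral,
\[
\|w'\|^2\ge\|w'\|_1\ge\Delta\sqrt{n-1}/2 .
\]
Hence $p(w)^2\ge B$. Vertices of least potential are expanded first, so all of $W$ was expanded before $w$.

If $\rho\ge\sqrt n/2$, then $B\ge25n$ and $|W|=3^{n-1}$. If $\Delta\le n^{1/4}$, then $n\ge20^4$, and $j=\lfloor\Delta\sqrt{n-1}/8\rfloor$ lies between $\Delta\sqrt n/10$ and $n^{3/4}/8$. In this case $|W|\ge\binom{n-1}j\ge n^{j/4}\ge n^{\Delta\sqrt n/40}$.
\end{proof}

\section{Searching with Few Released Coordinates}\label{reduction}
Section 4 of \cite{zez} restricts the search by artificial equality constraints, which are dropped one by one if the robots remain trapped. The experiments there fix distances between robots. We study constraints that hold single coordinates at grid values. Allowing any $d$ coordinates to be released, with the choice free to change along the way, amounts to searching in $S_d$.

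For $d\ge2$, a \emph{$d$-route} is a feasible continuous path in $S_d$ from $x_s$ to a point satisfying \eqref{link}. A $1$-route is a route. Let $M_d(n,\rho)$ be the least number of convex obstacles in a problem that has an $L$-clear path but no $d$-route.

\begin{theorem}\label{thm4}
Let $\rho\ge1$ and $d\ge1$. In every dimension, an $L$-clear path implies a $d$-route whenever
\begin{equation}\label{dcond}
d\ge\rho^2\big(44Me^{-2\rho^2}+18\big).
\end{equation}
Moreover,
\[
c\rho^{-4}\,d\,e^{2\rho^2}\le M_d(n,\rho)\le C\rho^{20}\,d\,e^{2\rho^2},
\]
where the lower bound holds for all $n$ and the upper bound holds for $n>6d\rho^4$.
\end{theorem}

Consequently, if $M/d\to\infty$ and $n\ge2d\ln^2(M/d)$, the threshold for completeness among steps $l\le L$ is
\[
l=(1+o(1))\,L\sqrt{\frac2{\ln(M/d)}} .
\]

\section{Relation to Randomized Rounding}\label{rounding}
Fix a $\rho$-clear path $\gamma$. For $x\in\gamma$, let $a_j(x)$ be the unit vector from $x$ toward the nearest point of the closure of $K_j$. By convexity, the polyhedron
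\[
P(x)=\{y:\ \langle a_j(x),y-x\rangle<\rho\text{ for all }j\}
\]
misses $\mathcal O$. Let $F(x)=\prod_i[\lfloor x_i\rfloor,\lceil x_i\rceil]$ be the smallest grid face containing $x$. Since $\rho\ge1$ and $\Omega$ is a box, $F(x)\subset\Omega$. Thus $F(x)\cap P(x)$ is a convex feasible set containing $x$. In particular, every point of $F(x_t)\cap P(x_t)$ satisfies \eqref{link}.

A \emph{rounding rule} is a continuous map $r:[0,1]\to[0,1]$ with $r(0)=0$ and $r(1)=1$. It defines a random vertex $Y$ of $F(x)$ with independent coordinates: $Y_i=\lfloor x_i\rfloor+1$ with probability $r(x_i-\lfloor x_i\rfloor)$, and $Y_i=\lfloor x_i\rfloor$ otherwise. Denote its law by $\mu_x$. For every set $A$ of vertices, $\mu_x(A)$ is continuous in $x$. The \emph{unbiased} rule is $r(t)=t$. For this rule $\E Y=x$, and Hoeffding's lemma \cite{hoeffding} gives
\begin{equation}\label{hoeff}
\E\, e^{t(Y_i-x_i)}\le e^{t^2/8}\qquad(t\in\R).
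\end{equation}

Given independent samples $Y,Y'$ from $\mu_x$, their \emph{staircase} is the grid path through
\[
Y^{(k)}=(Y_1',\dots,Y_k',Y_{k+1},\dots,Y_n),\qquad k=0,\dots,n .
\]
A union bound along $\gamma$ would depend on its length. The next proposition avoids this by following the component that carries most of the probability.

\begin{proposition}\label{majority}
Fix a rounding rule and a subgraph $G$ of the grid. Suppose that for every $x\in\gamma$ the staircase lies in $G\cap P(x)$ with probability greater than $1/2$. Then $G$ joins $x_s$ to a vertex in $F(x_t)\cap P(x_t)$.
\end{proposition}
\begin{proof}
Summing over the components $A$ of $G$, we have $\sum_A\mu_x(A)^2>1/2$. Hence exactly one component $A(x)$ has $\mu_x(A(x))>1/2$. By continuity, $A(x)$ is locally constant on $\gamma$, and therefore constant. It contains $x_s$ because $\mu_{x_s}$ is a point mass. Both $A(x_t)$ and $F(x_t)\cap P(x_t)$ have $\mu_{x_t}$-measure greater than $1/2$, so they intersect.
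\end{proof}

Put $X=\bigcup_{x\in\gamma}F(x)$, and let $G_\gamma$ be the graph of feasible grid vertices and edges in $X$. By convexity, a staircase whose vertices lie in $P(x)$ lies in $G_\gamma\cap P(x)$.

\begin{remark}
All routes and $d$-routes constructed below lie in $X$, as do their final segments. They therefore respect any number of further constraints, convex or not, that hold in the $L$-tube around $\gamma$ and depend on at most $\rho^2$ coordinates each. Indeed, changing at most $\rho^2$ coordinates of $x$ within $F(x)$ moves it by less than $\rho$. For $\rho\ge2$, this covers the pairwise distance and link constraints of the planar teams in \cite{zez}.
\end{remark}

\section{Convergence Analysis}\label{analysis}
\subsection{Completeness of the grid}
We need two tail bounds. The first controls a whole staircase with no dependence on $n$.

\begin{lemma}\label{stair}
For the unbiased rule, any unit vector $a$ and any $\rho\ge1$,
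\[
\Pr\Big(\max_k\,\langle a,Y^{(k)}-x\rangle\ge\rho\Big)\le61\rho^2e^{-2\rho^2}.
\]
\end{lemma}
\begin{proof}
Write $\langle a,Y^{(k)}-x\rangle=A_k+B_k$, where
\[
A_k=\sum_{i\le k}a_i(Y_i'-x_i),\qquad B_k=\sum_{i>k}a_i(Y_i-x_i),
\]
and put $\sigma_k=\sum_{i\le k}a_i^2$. For $\lambda>0$ and $q>1$, Doob's $L^q$ inequality for the submartingale $e^{\lambda A_i/q}$ gives $\E\max_{i\le k}e^{\lambda A_i}\le(\frac q{q-1})^q\,\E e^{\lambda A_k}$. Let $q\to\infty$ and use \eqref{hoeff}. Arguing in the same way for $B$ in reverse order, we obtain
\[
\E\max_{i\le k}e^{\lambda A_i}\le e^{1+\lambda^2\sigma_k/8},\qquad
\E\max_{i\ge k}e^{\lambda B_i}\le e^{1+\lambda^2(1-\sigma_k)/8}.
\]

Divide $\{0,\dots,n\}$ into at most $\lceil2\rho^2\rceil\le3\rho^2$ intervals, on each of which $\sigma_k$ varies by at most $1/(2\rho^2)$. On such an interval $[k_1,k_2]$,
\[
A_k+B_k\le\max_{i\le k_2}A_i+\max_{i\ge k_1}B_i ,
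\]
and the two maxima are independent. By Markov's inequality with $\lambda=4\rho$, their sum reaches $\rho$ with probability at most
\[
\exp\big(2-4\rho^2+2\rho^2(1+\sigma_{k_2}-\sigma_{k_1})\big)\le e^{3-2\rho^2}.
\]
Sum over the intervals and use $3e^3<61$.
\end{proof}

The second bound gives the exact exponent in each dimension. It uses a biased rule under which every point obeys the tail bound of the center of a cell.

\begin{lemma}\label{biased}
If $n>4\rho^2$, there is a rounding rule such that, for every $x$ and every unit vector $a$,
\[
\Pr\big(\langle a,Y-x\rangle\ge\rho\big)\le e^{-H(n,\rho)}.
\]
\end{lemma}
\begin{proof}
For $0<v<1$, put
\[
b_v=\frac{\artanh v}{v},\qquad f_v(w)=\ln\cosh w-\frac{w^2}{2b_v}.
\]
The number $b_v$ increases with $v$. Since $\tanh(w)/w$ decreases for $w>0$, the even function $f_v$ increases on $[0,b_vv]$ and decreases afterwards. So $f_v\ge0$ on $[-b_vv,b_vv]$. The identity $I(v)=v\artanh v-\ln\cosh(\artanh v)$ gives
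\[
\max f_v=f_v(b_vv)=b_vv^2/2-I(v).
\]

Let $u=2\rho/\sqrt n$. For one coordinate, write $z=2(x_i-\lfloor x_i\rfloor)-1$ and $\epsilon=2(Y_i-\lfloor x_i\rfloor)-1$, so that $2(Y_i-x_i)=\epsilon-z$. For $|z|<1$, define the rule by
\[
\E\epsilon=\tanh(b_vz),\qquad v=\max(u,|z|).
\]
For $|z|=1$, set $\epsilon=z$. This rule is continuous, and it is unbiased when $|z|\ge u$. For $|z|<1$ and any real $t$,
\[
\ln\E e^{t(\epsilon-z)}=\ln\cosh(b_vz+t)-\ln\cosh(b_vz)-tz
=f_v(b_vz+t)-f_v(b_vz)+\frac{t^2}{2b_v}.
\]
If $|z|\le u$, then $v=u$ and $f_u(b_uz)\ge0$. If $|z|>u$, then $b_vz$ maximizes $f_v$ and $b_v\ge b_u$; this case is the inequality of \cite{ks}. In both cases, and trivially when $|z|=1$,
\[
\ln\E e^{t(\epsilon-z)}\le\max f_u+\frac{t^2}{2b_u}.
\]
Apply this with $t=\lambda a_i$ in coordinate $i$, where $\lambda=b_uu\sqrt n$. The probability in question is at most
\[
\exp\Big(-\lambda u\sqrt n+\frac{\lambda^2}{2b_u}+n\max f_u\Big)=e^{-nI(u)}. \qedhere
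\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Use the unbiased rule. By Lemma \ref{stair} and \eqref{cond}, the staircase leaves $P(x)$ with probability at most $61/250<1/4$. Proposition \ref{majority} with $G=G_\gamma$ gives a route.

For the last assertion, put $t=\ln(eM)\ge1$. With equality in \eqref{new} we have $2\rho^2=t+\ln t+6$, which lies between $7$ and $7t$. Hence $\rho\ge1$ and
\[
250\rho^2M\le875\,tM\le e^7tM=e^{2\rho^2}.
\]
Smaller steps also satisfy \eqref{cond}, because its right side increases for $\rho\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Use the rule of Lemma \ref{biased}. Each of the $n+1$ staircase vertices has law $\mu_x$. By Proposition \ref{majority}, a route exists if $(n+1)Me^{-H(n,\rho)}<1/2$. This proves the lower bound when $n<5\rho^4$. When $n\ge5\rho^4$, \eqref{H} gives $H(n,\rho)\le2\rho^2+1$, and the lower bound follows from Theorem \ref{thm1}.

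For the upper bound, apply Proposition \ref{wall} with $d=1$ and $k=\min(n-1,\lceil5\rho^4\rceil)$. Note that $4\rho^2<k\le6\rho^4$. If $k=\lceil5\rho^4\rceil$, then $H(k,\rho)\le H(n,\rho)+1$ by \eqref{H}. If $k=n-1$, then $2\rho/\sqrt k-2\rho/\sqrt n\le2/k$, so $H(k,\rho)\le H(n,\rho)+\ln(ek)$ by \eqref{cont}. In both cases $M_1(n,\rho)\le4ek^6e^{H(n,\rho)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
Let $x_s=0$ and $b=(\Delta\sqrt n)^{1/2}$, so that $1\le\Delta\le b$. For $x\in\gamma$, the unbiased rule gives $\operatorname{Var}Y_i\le|x_i|$. Therefore
\[
\E\|Y\|^2\le\|x\|^2+\|x\|_1\le2b^2 .
\]
Every staircase vertex has squared norm at most $\|Y\|^2+\|Y'\|^2$. This sum exceeds $16b^2$ with probability at most $1/4$, and the staircase leaves $P(x)$ with probability less than $1/4$. Apply Proposition \ref{majority} to the part of $G_\gamma$ within distance $4b$ of $0$. We obtain a route on which $p\le5b$.

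Until the search stops, some vertex of this route is generated but unexpanded. So every expanded vertex has potential at most $5b$, and every generated vertex $v$ has $\|v\|\le6b+1\le7b$. Since $v$ is integral, $\|v\|_1\le49b^2$. There are at most $(2n+1)^{49b^2}$ such vectors.
\end{proof}

\subsection{Proof of the dimension reduction}
When $M$ is much larger than $e^{2\rho^2}$, a random rounding can violate many constraints, and Proposition \ref{majority} no longer applies. We use instead a potential whose sublevel set is feasible and whose Hessian has two negative directions on every face of large dimension. The next lemma shows that paths in such a sublevel set can be replaced by paths in low dimensional faces. For a set $J$ of coordinates, $\R^J$ denotes the corresponding coordinate subspace.

\begin{lemma}\label{morse}
Let $Q=[0,1]^k$, and let $Q_j$ be the set of points of $Q$ with at most $j$ fractional coordinates. Let $\Psi$ be $C^2$ near $Q$, and write $U_t=\{y\in Q:\Psi(y)<t\}$. Suppose that for every $y\in U_s$ and every $J$ with $|J|\ge m$, the Hessian $\nabla^2\Psi(y)$ is negative definite on some two-dimensional subspace of $\R^J$. Then:
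\begin{enumerate}
\item[(a)] for $t\le s$, every component of $U_t$ meets $Q_m$;
\item[(b)] any two points of $Q_{2m}$ in the same component of $U_s$ are joined by a path in $U_s\cap Q_{2m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The components of $U_t$ are relatively open and path connected. The minimum of $\Psi$ over the closure of a component is attained in that component, so it is a local minimum on $Q$. At such a point the Hessian is positive semidefinite in the fractional coordinates. There are therefore fewer than $m$ of them, which proves (a).

For (b), color each point of $U_s\cap Q_{2m}$ by its path component in that set. Call $t\le s$ \emph{good} if no component of $U_t$ contains two colors. Sufficiently small $t$ are good, since $U_t$ is then empty. Paths are compact, so the supremum $t$ of the good values is itself good. Suppose that $t<s$. By (a), we can extend the coloring to
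\[
\mathcal C=U_t\cup(U_s\cap Q_{2m})
\]
so that it is constant on each component of $U_t$. Put $Z=\{z\in Q:\Psi(z)\le t\}$.

\medskip\noindent\emph{Claim. Each $z\in Z$ lies in the closure of $\mathcal C$ and has a relatively open neighborhood $V_z\subset U_s$ on which $\mathcal C$ has only one color.}
\medskip

Assume the claim, and assign that color to $z$. If $z'\in Z\cap V_z$, then $V_z\cap V_{z'}$ meets $\mathcal C$, so $z'$ receives the same color as $z$. Thus the compact set $Z$ splits into finitely many disjoint compact color classes. Enclose them in disjoint relatively open sets, each contained in the union of the $V_z$ over its class. By compactness, these sets cover $U_{t'}$ for some $t'\in(t,s]$. Each component of $U_{t'}$ lies in one of them, so $t'$ is good. This contradiction shows that $t=s$, which is (b).

It remains to prove the claim. It is clear if $\Psi(z)<t$. So let $\Psi(z)=t$, and let $J$ be the set of fractional coordinates of $z$.

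\emph{Case 1: $|J|\le m$.} Here $z\in\mathcal C$. The function $\ell(y)=\sum_{i\notin J}|y_i-z_i|$ is affine on $Q$. Take
\[
V_z=\{y\in Q:\ \ell(y)<\delta,\ |y_i-z_i|<\delta\text{ for }i\in J\},
\]
with $\delta<1$ so small that $V_z\subset U_s$ and the coordinates in $J$ stay fractional. If $y\in V_z\cap Q_{2m}$, the segment $[y,z]$ lies in $V_z\cap Q_{2m}$. So $y$ has the color of $z$.

Now let $y\in V_z\cap U_t$, and consider the compact convex set
\[
T=\{y'\in Q:\ \ell(y')=\ell(y),\ y'_i=y_i\text{ for }i\in J\}\subset V_z .
\]
As in (a), the component of $y$ in $T\cap U_t$ contains a local minimum $y^*$ of $\Psi$ on $T$. Suppose that $y^*$ had at least $m$ fractional coordinates outside $J$. A negative plane in those coordinates would contain a nonzero direction along which $\ell$ is constant. Small moves both ways in that direction stay in $T$, contradicting minimality. So $y^*\in V_z\cap Q_{2m}$, and $y$, $y^*$ and $z$ have the same color.

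\emph{Case 2: $|J|>m$.} Let $E\subset\R^J$ be a negative plane at $z$. Choose $\delta,\eta>0$ so that the following hold within distance $2\delta$ of $z$:
\begin{itemize}
\item the coordinates in $J$ stay fractional;
\item all points of $Q$ lie in $U_s$;
\item $w^{T}\nabla^2\Psi\, w\le-2\eta\|w\|^2$ for every $w\in E$.
\end{itemize}
The set
\[
\Gamma=\{z+w:\ w\in E,\ \|w\|=\delta,\ \langle\nabla\Psi(z),w\rangle\le0\}
\]
is a circle or a half circle. On it $\Psi\le t-\eta\delta^2$, so it has one color. Choose $w_0\in E$ of length $\delta$ and orthogonal to $\nabla\Psi(z)$. Then $z\pm w_0\in\Gamma$. Also $z+\tau w_0\in U_t$ for $0<\tau\le1$, so $z$ lies in the closure of $\mathcal C$.

Let $V_z$ be the intersection of $Q$ with an open ball about $z$ of radius at most $\delta$, so small that $V_z\pm w_0\subset U_t$. These two convex sets have the color of $\Gamma$. If $y\in V_z\cap U_t$, then $\Psi$ is concave on $[y-w_0,y+w_0]$, so one of the segments $[y,y\pm w_0]$ lies in $U_t$. If $y\in V_z\cap Q_{2m}$, then $[y,y+w_0]\subset U_s\cap Q_{2m}$. Either way, $y$ has the color of $\Gamma$.
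\end{proof}

We now construct the potential. Set
\[
\theta=1-\frac1{2\rho^2},\qquad s=2eMe^{-2\rho^2}+1,\qquad m=\lceil2\rho^2(2s+2)\rceil,\qquad h(u)=u+8s\big(u-\tfrac12\big)_+^3 .
\]
The function $h$ is increasing and $C^2$, and $h(1)>s$. Use the unbiased rule. For $x\in\gamma$ and $y\in\R^n$, define
\begin{align*}
\phi_{x,j}(y)&=\Big(\E_{Y\sim\mu_y}\exp\big[4\rho\,(\langle a_j(x),Y-x\rangle-\rho)\big]\Big)^{\theta},\\
\Psi_x(y)&=\sum_{j=1}^Mh\big(\phi_{x,j}(y)\big)+\frac1n\sum_{i=1}^n\{y_i\}(1-\{y_i\}),
\end{align*}
where $\{\cdot\}$ is the fractional part. The function $\Psi_x$ is nonnegative and continuous, and its restriction to each grid face has a $C^2$ extension near that face.

If $y\notin P(x)$, Jensen's inequality gives $\phi_{x,j}(y)\ge1$ for some $j$. At $y=x$, \eqref{hoeff} gives $\phi_{x,j}(x)\le e^{-2\theta\rho^2}=e^{1-2\rho^2}<\frac12$. Therefore
\begin{equation}\label{pot}
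\{\Psi_x<s\}\subset P(x),\qquad \Psi_x(x)\le eMe^{-2\rho^2}+\tfrac14<s/2 .
\end{equation}

\begin{lemma}\label{index}
For $x,x'\in\gamma$, both $\Psi_x$ and $\Psi_x+\Psi_{x'}$ satisfy the hypothesis of Lemma \ref{morse} on every grid face, with the above $s$ and $m$.
\end{lemma}
\begin{proof}
Let $\Psi$ be either function. Fix a face, a point of it where $\Psi<s$, and a set $J$ of at least $m$ coordinates that vary on the face. All matrices below act on $\R^J$.

On the face, each $\phi$ occurring in $\Psi$ has the form $\prod_ig_i(y_i)^\theta$ with positive affine functions $g_i$. Writing $b_i=g_i'/g_i$, we have
\[
\nabla^2\phi=\theta\phi\,\big(\theta\,bb^T-\diag(bb^T)\big),
\]
where $\diag$ keeps only the diagonal entries. It follows that
\[
\nabla^2\Psi=\theta(\theta A-\Lambda)+B,
\]
where
\[
A=\sum_\phi h'(\phi)\,\phi\,bb^T,\qquad \Lambda=\diag(A)+\tau\,\mathrm{Id},\qquad B=\sum_\phi h''(\phi)\,\nabla\phi\,\nabla\phi^T,
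\]
and $\tau>0$ comes from the quadratic term of $\Psi$.

The matrix $\Lambda^{-1/2}A\Lambda^{-1/2}$ is positive semidefinite with trace at most $|J|$. So at most $\theta|J|$ of its eigenvalues reach $1/\theta$, and $\theta A-\Lambda$ is negative definite on a subspace of dimension at least $(1-\theta)|J|$. Only terms with $\phi>\frac12$ contribute to $B$, and there are fewer than $2s$ of them because $\Psi<s$. Intersecting with the kernel of $B$ leaves a subspace of dimension at least $(1-\theta)m-2s\ge2$, on which $\nabla^2\Psi$ is negative definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Assume \eqref{dcond}. Then $2m\le\rho^2(16eMe^{-2\rho^2}+18)\le d$. Let $\Sigma$ be the feasible part of $S_{2m}\cap X$. For $x\in\gamma$, let $W(x)$ be the set of points of $S_{2m}$ that can be joined to $x$ within $F(x)\cap\{\Psi_x<s\}$. By Lemmas \ref{morse} and \ref{index} and by \eqref{pot}, $W(x)$ is nonempty and lies in a single path component $\Sigma(x)$ of $\Sigma$.

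We show that $\Sigma(x)$ is locally constant. If $x'\in\gamma$ is close enough to $x$, then $F(x)\subset F(x')$ and $\Psi_x<s/2$ on the segment $[x,x']$. In particular, $(\Psi_x+\Psi_{x'})(x')<s$. Lemma \ref{morse}(a), applied to this sum on $F(x')$, gives a point $y\in S_m$ joined to $x'$ within
\[
F(x')\cap\{\Psi_x<s\}\cap\{\Psi_{x'}<s\}.
\]
Thus $y\in W(x')$. Within $F(x')\cap\{\Psi_x<s\}$, the point $y$ is also joined to $x$, and hence to $W(x)$. Lemma \ref{morse}(b), applied to $\Psi_x$ on $F(x')$, gives $y\in\Sigma(x)$. Therefore $\Sigma(x')=\Sigma(x)$.

It follows that $\Sigma(x_s)=\Sigma(x_t)$. Since $W(x_s)=\{x_s\}$ and $W(x_t)\subset F(x_t)\cap P(x_t)$, there is a $d$-route.

Next suppose that $M\le de^{2\rho^2}/(9000\rho^4)$. If $d\ge36\rho^2$, then \eqref{dcond} holds. If $d<36\rho^2$, then \eqref{cond} holds and Theorem \ref{thm1} applies. This proves the lower bound on $M_d(n,\rho)$. For the upper bound, use Proposition \ref{wall} with $k=\lceil5\rho^4\rceil\le6\rho^4$, for which $H(k,\rho)\le2\rho^2+1$ by \eqref{H}.
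\end{proof}

\section{Conclusion}
Among $M$ convex obstacles in a box, the dimension $n$ in the step condition of \cite{zez} can be replaced by $(2+o(1))\ln M$, once the target may be linked from any vertex of its cell. Releasing $d$ coordinates at a time replaces $M$ by $M/d$. The examples show that both statements are asymptotically sharp in high dimension. For fixed $M$ and detours bounded by a fixed multiple of $L$, the larger step makes the graph subexponential in $n$. It does not make the graph polynomial, even for one obstacle.

These results concern obstacles that are convex in configuration space, and the explicit bound \eqref{new} improves on \eqref{old} only when $n$ exceeds $2\ln M+2\ln\ln(eM)+14$. We have not determined the correct powers of $\rho$ in Theorems \ref{thm2} and \ref{thm4}.

\end{document}
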